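# Analysis of Wait-Free Integer Tries: Near-Optimal Worst-Case Steps, and Constant Steps with High Probability for Fixed Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Prokopec's cache-trie [1] is a lock-free dictionary with $O(1)$ expected time and $O(n)$ expected space. Its time bound counts trie levels under random hash codes, and does not limit the retries that a scheduler can force.

This report analyzes a trie with a different kind of cache, for integer keys below $U$ and $p\le U$ processes. It uses read, write and compare-and-swap (CAS) on words that hold $O(\log U)$ bits and sequence numbers. It is wait-free and strongly linearizable, and occupies $O(n+pU^\varepsilon)$ words for any fixed $\varepsilon>0$. In every execution, every operation takes $(\log\log U)^{1+o(1)}$ steps, which is nearly optimal even for one process. If each process's key sequence is fixed in advance, then with probability $1-2^{-U^{\Omega(1)}}$ all operations take $O(1)$ steps. This holds for executions of up to $2^{U^{\Omega(1)}}$ operations, against a scheduler that sees every random choice made so far.

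---

**Model.** There are $p\le U$ asynchronous processes, any of which may stop. A step is one word-RAM instruction, one random draw, or one read, write or CAS on a shared word. A word holds a constant number of $O(\log U)$-bit fields and counters. Counters do not wrap around, so $O(\log U)$ bits suffice for executions of polynomial length. The initial memory is precomputed from $p$, $U$ and $\varepsilon$.

A dictionary is an array $A[0..U-1]$ of $O(\log U)$-bit values, initially all $\bot$. Its size $n$ is the current number of entries other than $\bot$. The operation $\mathtt{apply}(x,\varphi)$ performs a read, write or CAS $\varphi$ on $A[x]$. This includes lookup, insert, remove and insert-if-absent.

An implementation *occupies $S$ words* at a given moment if the environment may then reset any words at addresses $S$ and above to zero without affecting any guarantee. We also require that it never accesses an address above the largest such bound so far.

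**Theorem 1.** *Fix $0<\varepsilon\le1$ and let $\delta=\varepsilon/6$. In this model there is a wait-free, strongly linearizable dictionary with the following properties.*

1. *It always occupies $O(n+pU^\varepsilon)$ words.*
2. *For all keys, schedules and random choices, every operation takes $(\log\log U)^{1+o(1)}$ steps.*
3. *Suppose that each process's sequence of keys is fixed in advance, and that at most $2^{U^\delta}$ operations are invoked. An adversary that sees the entire past, including the random choices, picks the schedule and the instructions $\varphi$. With probability at least $1-2^{-U^\delta}$, all operations take $O(1)$ steps. In particular, each takes $O(1)$ expected steps.*

The space is $O(n)$ when $U\le n^c$, $p\le n^{1-\gamma}$ and $\varepsilon\le\gamma/c$. Compared with [1], the costs are the additive space term, the restriction to integer keys, the counters, and lookups that write to shared memory. The constants are large, and hardware stalls are not counted.

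**Earlier work.** Split-ordered lists [2] are lock-free, with constant expected cost under assumptions on the execution. The resizable table of [3] is wait-free and is built on a universal construction. The lock-free table of Attiya, Oshman and Schiller [4] has an expected amortized bound with an additive contention term, assuming no concurrent insertions of one key. We know of no earlier linear-space concurrent dictionary with property 2 or 3.

Hu, Kuszmaul, Kuszmaul and Liang [5] prove that a deterministic sequential dictionary for $q$ keys from $[q^2]$, in $O(q)$ words of $\Theta(\log q)$ bits, needs $\Omega(\log\log q)$ amortized probes. A concurrent dictionary run by one process with fixed coins is a deterministic sequential one. Hence, for $\varepsilon\le1/2$, property 2 is optimal up to a factor $(\log\log U)^{o(1)}$.

Our randomized layout adapts Kuszmaul's sequential rotated trie [6]. We also borrow the simulation of parallel machines through Write-All [7], helping [8], hazard pointers [9] and global rebuilding [10]. Sealing an empty slot resembles freezing in [1]. The new parts are a cache that combines these methods with constant overhead per operation, and an overflow analysis that withstands an adaptive scheduler.

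We use four results without proof.

* **(R1)** [5, Theorem 1.1] Up to $q$ keys from a universe of size $q^{O(1)}$ can be stored deterministically in $O(q)$ words, with insertion and predecessor search in worst-case time $(\log\log q)^{1+o(1)}$.
* **(R2)** [11]; see also [6, Section 3]. Dynamic fusion nodes store polylogarithmically many (in $U$) key–value pairs of $O(\log U)$ bits, in linear space and with deterministic constant-time operations.
* **(R3)** [12] For fixed $\delta>0$, a deterministic wait-free algorithm lets $p$ processes set $p$ given bits in $O(p^{1+\delta})$ total steps. A process returns only after all these bits are set. The algorithm uses $O(p)$ shared bits, initially 0, which it only reads and sets to 1.
* **(R4)** [13] Replace the comparators of a sorting network by test-and-set bits. If at most $k$ callers enter on distinct wires, they leave on distinct wires among the first $k$. With Batcher's network of width $w$, this takes $O(\log^2w)$ steps per caller and $O(w\log^2w)$ bits.

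**Parameters.** We assume that $U$ is large, since otherwise a plain array suffices. Let $F$ be the least power of two with $F\ge U^\delta$. A key $x$ has $h=O(1)$ digits $x_1,\dots,x_h$ in base $F$. Put

$$V=pF^3,\qquad R=F^2,\qquad L=VR=pF^5 .$$

Let $t\le\log U$ bound the worst-case time of a deterministic linear-space dictionary of $O(\log U)$-bit key–value pairs, for capacities between $F$ and $4F^2$. Appending values to keys in (R1) gives $t=(\log\log U)^{1+o(1)}$. We may assume that queries do not write, since their at most $t$ writes can be kept privately using (R2). We prove property 2 with the bound $O(t)$, so any better sequential bound carries over.

**The cache.** A shared clock divides time into *epochs*, and each epoch into *stages* $0,1,\dots$. Epochs are numbered from 3, and epochs 1 and 2 are regarded as empty.

Every epoch has a *cache*, an uncompressed $F$-ary trie that maps the keys used in that epoch to *cells*. A cell is a plain word holding a value. An operation finds its key's cell and executes $\varphi$ on it. The values of the other keys live in a compact *store*, which is maintained by a simulated parallel *machine*.

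Each process has two threads. Its *client* executes `apply`. Its *worker* is a coroutine that runs the stages and advances only when the client lends it steps.

```
clock            (epoch e, stage s), initially (3, 0)
req[1..p]        idle, or (seq, key, cell); cell may be none
haz[1..2p]       one cell address per thread
cur[1..p]        one (clock value, task) per worker
pool             4L cells
cache f, log f   stamped words in arena f mod 3: a root, and for
                 each ticket 1..L one log word and h-1 nodes
machine memory   stamped words: the store, fresh[1..L], scratch

set(a, σ, v):
  repeat twice:
    u = READ(a)
    if u.stamp < σ: CAS(a, u, (σ, v, new serial))
  return READ(a).payload
```
*Figure 1. Shared Data and Stamped Words*

A *stamped word* holds a stamp, a payload and a serial. The serial is a thread name and a private counter, so no two CAS attempts propose the same value. The zero word has the least stamp. Logs and synchronization bits are read as blank when their stamp is out of date.

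A routine *guarded* by an epoch or stage starts after its thread has seen that period on the clock. It rereads the clock after each shared access, and is abandoned if the period is over. Thus it acts only on values read within the period, and only its last access can be late.

```
probe(f, x):
    node = root of cache f
    for i = 1..h:
      node = set(node[x_i], f, SEALED)
      if node == SEALED: return none
    return node                              // a cell

find(e, x):
 1  k = ticket(e);  set(log_e[k], e, x)
 2  c = probe(e-1, x)
 3  if c == none:
 4    d = probe(e-2, x)
 5    v = (d == none) ? D_e[x] : READ(d)
 6    c = fresh_e[k];  WRITE(haz[me], c)
 7    WRITE(c, v)
 8  node = root of cache e
 9  for i = 1..h-1: node = set(node[x_i], e, node i of ticket k)
10  return set(node[x_h], e, c)
```
*Figure 2. Cache Operations*

Here $D_e$ and $\mathit{fresh}_e$ are the store and the array `fresh` as they were when epoch $e$ began. Initially `fresh` lists $L$ distinct cells. Tickets are distinct numbers in $1..L$, supplied by Lemma A.7.

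```
serve(e, i):                                 // guarded by epoch e
  r = READ(req[i])
  if r != idle:
    c = find(e, r.key)
    CAS(req[i], (r.seq, r.key, none), (r.seq, r.key, c))

apply(x, φ):                                 // client of process i
  WRITE(req[i], (new seq, x, none))
  repeat twice: serve(READ(clock).e, i)
  c = READ(req[i]).cell
  result = φ(c)                              // the effect step
  WRITE(req[i], idle)
  run worker i for (READ(clock).s < s0 ? K : K*t) steps
  return result
```
*Figure 3. Dictionary Operation*

The constant $K$ and the threshold $s_0=O(R)$ are fixed in Theorem A.8.

**The stages.** A stage consists of $V$ *actions*. They are grouped into $pF^2$ *tasks* of $F$ actions, and the tasks into $p$ *bundles* of $F^2$ tasks. In stage 0 of epoch $e$, action $i\le p$ is `serve(e,i)`, and the other actions are empty. The remaining stages simulate the machine program in Figure 4, as described in Lemma A.4.

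```
worker i, forever:
  σ = READ(clock)               // the rest is guarded by stage σ,
                                // except inside calls of serve
  pass 1: run (R3); before setting given bit j,
    for each task τ of bundle j:
      WRITE(cur[i], (σ, τ));  z = new serial
      if set(claim[τ], σ, z) == z: run τ
  pass 2: run a second copy of (R3); before setting given bit j,
    if READ(cur[j]) is (σ, τ) for some τ: run τ
  CAS(clock, σ, next stage)     // (e+1, 0) once M3 is committed

machine, in epoch e:
  M1  call probe(e-1, x) for every key x in log e-1;
      save the list of distinct (key, cell) pairs found
  M2  read the cells in the list saved for cache e-2;
      assign their contents to their keys in the store, as one batch
  M3  read haz; replace fresh by L distinct cells that are in none
      of: fresh_e, haz, the list saved for cache e-1
```
*Figure 4. Background Work*

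The bits of (R3) are stamped words with stamp $\sigma$. Step M3 is possible because $4L-(2L+2p)\ge L$.

**The store.** An *instance* is an insert-only $F$-ary trie of height $h$, with room for $N\ge L$ edges. Its nodes are numbered consecutively. Its leaves hold a key and a value, possibly $\bot$, and are listed in order of creation.

Let $M$ be the least power of two with $M\ge N/\log U$. Then $F$ divides $M$. Each inner node $u$ draws a uniform *offset* $a_u\in[M]$ when it is created. The edge from $u$ with digit $d$ is recorded, with the child's number, in the first of the following places that accepts it.

1. *Bucket* $(a_u+d)\bmod M$. This is an (R2) dictionary of capacity $\lambda=\Theta(\log U)$, which rejects edges once it is full.
2. A *direct array* of $F$ words that belongs to $u$. A node receives one when it first needs it, until a stock of $N/F$ arrays runs out.
3. *Shard* $\lfloor u/F\rfloor$. This is a deterministic dictionary, and it can receive at most $F^2$ edges. An instance is marked *slow* when it first uses a shard. Shards are searched only in slow instances.

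The store consists of an *old* and a *new* instance. A query returns the value in the new instance if the key has a leaf there, otherwise the value in the old one, and otherwise $\bot$.

Epochs are grouped into *phases*. If the old instance has $m$ leaves, the phase lasts $b=\max(1,\lceil m/8L\rceil)$ epochs, and the new instance has $N=9hLb$. Each batch is written to the new instance. With each batch, the next $8L$ old leaves are examined, and those with a value other than $\bot$ and no new leaf are copied. At the end of the phase, the old instance is discarded and the new one becomes old.

An instance reserves a region of $O(N)$ words. The two regions are interleaved after all other data. Their words carry a phase number, and a word with a different number counts as unwritten. An unwritten word of a bucket or shard dictionary is read from a precomputed image of the empty dictionary. Thus no region needs clearing. The *footprint* of an epoch is its two regions together with all data outside the instances.

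## A. Complexity Analysis

This section bounds the work of a stage and then the work of an epoch. These bounds limit how many operations fit in an epoch. We then show that slow instances are unlikely, and derive the time and space bounds. Throughout, the environment may reset any word outside the current footprint.

**Definition A.1.** A finite execution is *paced* if, for each $e$, it contains at most $L/2$ calls of `find(e,·)`.

Lemmas A.2–A.7 are proved for paced executions. Theorem A.8 removes this assumption. Section B relies only on A.2–A.8, and we refer to it only after that point.

Each stamped word has a *current stamp*, which never decreases. For cache $f$ and log $f$, it is $f$ during epochs $f,f+1,f+2$. For the ticket networks it is the epoch, and for the other words it is the clock value. Every call of `set` uses the stamp that is current throughout its guard period.

**Lemma A.2 (Stamps).** *Apart from resets, a stamped word changes only by increasing its stamp. If `set(a,σ,v)` returns, it returns the unique payload that $a$ takes with stamp $\sigma$ while $\sigma$ is current.*

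*Proof.* The first claim follows from the test before the CAS. For the second, note that $a$ is in the footprint, so it is not reset while $\sigma$ is current.

Suppose that its stamp is still below $\sigma$ after both attempts. Then both failed, so $a$ was changed twice during the call, by CAS instructions with older stamps. The second of these read its expected value before $\sigma$ became current. But that value is the one written by the first, and its serial had never appeared before. This is a contradiction. ∎

**Lemma A.3 (Stage Work).** *Every action is completed at least once before its stage ends. Beyond one run of each action, there are $O(V/F)$ runs in total. Outside the actions, workers spend $O(V)$ steps on the stage.*

*Proof.* By Lemma A.2, the stamped bits behave during the stage as atomic bits that start at 0. Each pass is therefore an execution of (R3) with delays. It has $O(p^{1+\delta})=O(pF)$ steps of its own, and runs its inserted code $O(pF)$ times.

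Pass 1 thus makes $O(pF\cdot F^2)=O(V)$ claim attempts, and runs each task at most once. Pass 2 runs $O(pF\cdot F)=O(V/F)$ actions.

The worker that advances the clock has finished pass 2. So, for each $j$, some worker completed the code for bit $j$ of that pass. That worker had finished pass 1, so all tasks were already claimed. Consider a task $\tau$ claimed by worker $j$. If the read of `cur[j]` showed $\tau$, the reader completed $\tau$. Otherwise worker $j$ had moved on, which it does only after completing $\tau$. ∎

The machine has $V$ synchronous processors with $O(1)$ registers each. It allows concurrent reads and exclusive writes. Besides the usual instructions, a processor may draw a random number, read a shared word outside machine memory, or call `probe`.

**Lemma A.4 (Simulation).** *Two stages with $O(1)$-step actions simulate one machine step. Each draw, outside read or probe has a result obtained by some worker during the first of these stages. A routine guarded by epoch $e$ can read a machine word as it was at the start of $e$ in $O(1)$ steps.*

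*Proof.* Each processor has two stamped words, `state` and `next`. In the first stage, its action reads `state` and performs the instruction without writing to machine memory. It then calls `set` on `next`, with the new state and the intended write. By Lemma A.2, exactly one outcome is recorded. In the second stage, its action reads `next`, and uses `set` to update `state` and to perform the write. By Lemma A.3, each stage's updates are in place when it ends.

A machine word stores two contents: the present one, and the one it had at the start of the epoch in its stamp. A reader in epoch $e$ takes the latter if the stamp belongs to $e$, and the former otherwise. A writer obtains the start-of-epoch content by the same rule.

Finally, consider a CAS executed after its stage has ended. Its target had already received that stage's stamp, so the CAS can succeed only if the word was reset afterwards. The word was then outside the footprint, so the instance to which the CAS belongs had been discarded. The contents it writes therefore count as unwritten. It cannot overwrite a later instance's write, because that value first appeared after the CAS read its expected value. ∎

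**Lemma A.5 (Store Time).** *A store query takes $O(t)$ steps, and M1–M3 take $O(Rt)$ machine steps. If no instance is or becomes slow, the bounds are $O(1)$ and $O(R)$. In all cases, at most $O(hR)$ machine steps of an epoch contain random draws, and an instance fits in $O(N)$ words.*

*Proof.* A query follows at most $2h$ edges. Each needs one bucket search, at most one array read and, in a slow instance, one shard search.

A shard keeps a list of its edges and two sequential dictionaries, of capacities $q$ and $2q$. Initially $q=F$. An insertion goes into the first dictionary, and also copies up to two further list entries into the second. When the first is full, the second holds all the edges. It then becomes the first, and an empty dictionary of capacity $4q$ is allocated.

A shard with $k$ edges thus takes $O(t)$ time per insertion and $O(F+k)$ words in total. There are at most $N/F+1$ shards, so together they use $O(N)$ words. So do the buckets, direct arrays and node records.

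Prefix sums over $O(L)$ items take $O(R+\log V)=O(R)$ machine steps. Sorting $O(L)$ items by $O(\log U)$-bit keys takes $O(1)$ passes of radix sort in base $F$. In a pass, each processor counts its $O(R)$ items in $F$ counters, and a prefix sum over the $VF\le L$ counters gives the destinations. Sorting therefore also takes $O(R)$ steps. These two primitives implement M1 and M3.

For M2, query the $8L$ old leaves in the new instance, and merge those to be copied into the batch, giving the batch priority. This yields at most $9L$ keys, so a phase creates at most $N$ edges. Process the $h$ levels in order. At each level:

1. Search for the required edges and remove duplicates among the missing ones.
2. Number the new nodes and draw their offsets.
3. Sort the new edges by bucket, and use ranks to accept as many as fit.
4. Sort the rejected edges by parent, and hand out direct arrays.
5. Sort the remaining edges by shard, and allocate shard memory by prefix sums. The amount needed depends only on the numbers of edges.

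A bucket accepts at most $\lambda\le R$ edges, a direct array at most $F\le R$, and a shard at most $F^2=R$. Divide each sorted list evenly among the processors, and give each group to the processor in whose segment it starts. Every processor then performs $O(R)$ insertions, and no two write to the same container. Finally, write the values into the leaves. ∎

**Lemma A.6 (Store Size).** *If $D_e$ has $\nu$ values other than $\bot$, both regions in epoch $e$ have size $O(\nu+L)$.*

*Proof.* Let $m_j$ be the number of old leaves in phase $j$, and $\nu_j$ the store's size at its start. The batches of this phase contain at most $m_j/8+L$ keys, not counting copies.

We show by induction that $m_j\le2\nu_j+2L$. Initially $m_j=0$. For the size $\nu$ at any epoch boundary of phase $j$, including its end, we have $\nu_j\le\nu+m_j/8+L$. The hypothesis then gives

$$m_j\le(8\nu+16L)/3. \tag{1}$$

A leaf of the new instance either ends the phase with a value other than $\bot$, or belongs to a key of some batch. Therefore

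$$m_{j+1}\le\nu_{j+1}+m_j/8+L\le(4\nu_{j+1}+5L)/3,$$

which completes the induction.

By (1), the new region has size $O(m_j+L)=O(\nu+L)$. The old region has size $O(m_{j-1}+L)=O(\nu_j+L)=O(\nu+L)$. ∎

**Lemma A.7 (Tickets).** *Using $O(L)$ words, the calls of `ticket(e)` can return distinct numbers in $1..L$ in $O(1)$ steps each.*

*Proof.* Tickets come in blocks of $F$. Each of the $2p$ threads starts the epoch with its own block. It begins a request for the next block when it takes the first ticket of its current one. In a paced execution there are at most $Q=L/2F+2p$ requests per epoch.

We use the networks (R4), implementing test-and-set by `set` with stamp $e$ and a unique payload. For each $0\le k\le\log Q$, there is a network of width $2p$. A thread enters it on its own wire during its request number $2^k$. At most $Q/2^k$ threads do so, and each obtains a distinct rank $a\le Q/2^k$.

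The thread's request number $j$, for $2^k\le j<2^{k+1}$, takes the name

$$\big(k,\ (a-1)2^k+j-2^k\big).$$

These names are distinct and lie in a set of size $Q(\log Q+1)$. A final network, with one wire per name, maps them to distinct numbers $a'\le Q$. The request receives block $2p+a'$. The largest ticket is at most $L/2+4pF\le L$.

A request takes $O(\log^2U)=O(F)$ steps, which are spread over the $F$ tickets of the current block. The networks use $O(Q\log^3Q)=O(L)$ words. ∎

**Theorem A.8 (Epoch Length).** *For suitable $s_0=O(R)$ and $K=O(1)$, every finite execution is paced.*

*Proof.* By Lemmas A.4 and A.5, we can choose $s_0$ so that an epoch has at most $s_0t$ stages, and at most $s_0$ if no instance is slow.

Consider a paced execution and an epoch $e$, possibly unfinished. A call of `serve` takes $O(t)$ steps. By Lemma A.3, stage 0 costs $O(Vt)$ worker steps and every other stage costs $O(V)$. Abandoning earlier epochs costs $O(pt)$. Hence there is a constant $\kappa$, independent of $K$, such that workers take at most $\kappa L$ steps during the first $s_0$ stages, and at most $\kappa Lt$ during the epoch.

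An operation contained in the first $s_0$ stages supplies $K$ of these steps. An operation contained in the rest of the epoch supplies $Kt$. At most $3p$ other operations overlap the epoch. So at most $2\kappa L/K+3p$ operations overlap it.

Each client calls `find` at most twice per operation, and the workers call it $O(V)$ times in stage 0. With $K\ge32\kappa$, the number of calls is at most

$$L/8+6p+O(V)\le L/4 .$$

One more step therefore leaves the execution paced, and the theorem follows by induction on its length. ∎

We turn to the probabilistic bound. The scheduler sees the offsets and can influence which keys enter an instance. When several workers run one action, it also chooses which draw is recorded. The next lemma limits the first of these powers, and Lemma A.3 limits the second.

**Lemma A.9 (Few Key Sets).** *Suppose that the key sequences are fixed and at most $T$ operations are invoked. There are at most $T+1$ epochs. Given the history up to the start of a phase, there is a family of at most $(T+1)^{2p+1}$ sets that contains the key set of the new instance after each batch, however the execution continues.*

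*Proof.* A complete epoch needs at least $pF^2\ge Kt$ worker steps, and an operation supplies at most $Kt$. This proves the first claim.

After $i$ batches, the new instance contains two kinds of keys. The first are the keys with values other than $\bot$ among the first $8Li$ old leaves. These are determined by $i$, because the old instance does not change. The second, by Lemma B.4, are the keys in the caches of $i$ consecutive epochs. Let $W$ be the time interval formed by those epochs.

Each key in these caches was read from `req` during $W$, so it belongs to an operation that overlaps $W$. Conversely, an operation contained in $W$ obtained its cell from one of these caches, by Lemma B.5.

For each process, take its operations that overlap $W$. Drop the first or the last if its key is in none of the caches. What remains is an interval of that process's key sequence, and the union of these $p$ intervals is exactly the second set of keys. There are at most $(T+1)^2$ intervals per process and $T+1$ choices of $i$. ∎

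**Theorem A.10 (Overflow).** *Under the assumptions of Theorem 1(3), and for a suitable $\lambda=O(\log U)$, the probability that any instance becomes slow is at most $2^{-F}$.*

*Proof.* Condition on the history up to the start of a phase. No offset of its new instance has been drawn yet. Fix a set $X$ from Lemma A.9 whose trie has at most $N$ edges. For a prefix $u$, let $\deg_X(u)$ be its number of children in that trie, or 0 if it does not occur. Also fix a set $Z$ of $k\ge1$ buckets whose indices are congruent modulo $F$.

Consider every draw that a worker makes during a drawing stage of this phase, whether it is recorded or not. The prefix $u$ for which it is made is determined beforehand by the machine state. Call the draw $a$ a *hit* if $(a+d)\bmod M\in Z$ for some edge $(u,d)$ of the trie of $X$. Given the past, the $j$-th draw is a hit with probability

$$q_j\le k\deg_X(u)/M .$$

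Each prefix has at most one drawing action. By Lemmas A.3 and A.5, the number of draws beyond one per action is $O(bR\cdot V/F)=O(N/F)$. Every degree is at most $F$. So, in every execution,

$$\sum_j q_j\le\frac kM\Big(N+F\cdot O(N/F)\Big)\le\kappa' k\ln U,$$

where $\kappa'$ does not depend on $\lambda$.

Let $H$ be the number of hits so far. Since $1+q\le\exp(q)$, the process $2^H\exp(-\sum q_j)$ is a nonnegative supermartingale that starts at 1. Markov's inequality gives

$$\Pr\big[H\ge\lambda k+N/F^2\big]\le U^{\kappa'k}\,2^{-\lambda k}\,2^{-N/F^2}. \tag{2}$$

There are at most $M^k$ sets $Z$ of size $k$, and $M=U^{O(1)}$. Choose $\lambda=O(\log U)$ such that $MU^{\kappa'}2^{-\lambda}\le1/2$ for every possible $M$. Then the bounds (2), summed over all $k$ and $Z$, total at most $2^{-N/F^2}\le2^{-pF^3}$.

Now suppose that the instance becomes slow during some batch, and let $X$ be the key set that this batch produces. The direct arrays ran out, so the buckets rejected more than $N/F$ edges. The buckets of some residue class modulo $F$ rejected more than $N/F^2$. Let $Z$ consist of the buckets in that class that rejected an edge. They are all full, so more than $\lambda|Z|+N/F^2$ edges were mapped to $Z$.

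These edges have distinct parents, because $F$ divides $M$ and the edges of one node go to distinct residue classes. The recorded draw of each parent is a hit. Thus the event in (2) occurs for this $X$ and $Z$.

Take a union bound over the phases and the sets $X$. Since $T\le2^F$, the failure probability is at most

$$(T+1)^{2p+2}\,2^{-pF^3}\le2^{8pF-pF^3}\le2^{-F}. \qquad ∎$$

**Corollary A.11 (Running Time).** *Every operation takes $O(t)$ steps. Under the assumptions of Theorem 1(3), with probability at least $1-2^{-U^\delta}$ all operations take $O(1)$ steps.*

*Proof.* An operation makes at most two store queries, lends at most $Kt$ steps, and takes $O(1)$ other steps. If no instance is slow, queries take $O(1)$ steps and stage $s_0$ is never reached, so only $K$ steps are lent. Apply Theorem A.10. The expected cost is $O(1+t2^{-F})=O(1)$. ∎

**Corollary A.12 (Memory Footprint).** *The dictionary always occupies $O(n+pU^\varepsilon)$ words.*

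*Proof.* The three arenas use $O(LF)=O(pF^6)=O(pU^\varepsilon)$ words. All other data outside the instances, including the images and private memory, use $O(L)$ words.

By Theorem B.3, at any moment of epoch $e$ the dictionary differs from $D_e$ only on keys in three caches, and there are at most $3L$ of these. By Lemma A.6, both regions have size $O(n+L)$. The footprint therefore lies within the stated bound, and our lemmas allow everything outside it to be reset. A delayed thread accesses only addresses in the footprint of its guard period. ∎

## B. Correctness Proofs

This section assigns each key a location and shows that this location always holds the key's value. Strong linearizability and wait-freedom then follow. Fix a finite execution.

**Definition B.1 (Cache Entries).** Write $C_f[x]=c$ if a CAS in line 10 of some call `find(f,x)` successfully writes $c$. Write $C_f[x]=\mathit{none}$ if there is no such CAS. The entry becomes *active* at that CAS or at the end of epoch $f$, whichever is earlier.

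**Definition B.2 (Home).** At a moment in epoch $e$, the *home* of $x$ is the first of the following that exists:

1. the cell $C_e[x]$, if that entry is active;
2. the cell $C_{e-1}[x]$;
3. the cell $C_{e-2}[x]$;
4. the store entry $D_e[x]$.

The *abstract value* $A[x]$ is the result of applying to $\bot$, in order, the instructions of all effect steps on $x$ so far.

**Theorem B.3 (Safety).** *The home of $x$ always contains $A[x]$. Every effect step on $x$ is executed on the home of $x$, and on the home of no other key.*

The proof needs four lemmas.

**Lemma B.4 (Sealing).** *$C_f[x]$ is well defined, and every call `probe(f,x)` or `find(f,x)` that returns, returns it. The list saved by M1 in epoch $f+1$ consists of exactly the entries of $C_f$.*

*Proof.* Arena words are never reset, so each takes at most one payload with stamp $f$. Tickets are distinct, so each node is linked from at most one word. The linked nodes therefore form a trie, in which $x$ has a unique path.

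By Lemma A.2, a call that returns has fixed the payload of every word it visited. A `find(f,x)` never acts on `SEALED` in cache $f$, because that cache is probed only after epoch $f$. A probe that meets `SEALED` has found a path that can never lead to a cell. This proves the first claim.

A thread that reaches line 10 has logged $x$ during epoch $f$. Hence M1 probes $x$ in epoch $f+1$, even if that thread's CAS is delayed. ∎

It follows from lines 2–6 that every entry of $C_e$ is of one of two kinds. If $C_{e-1}[x]\ne\mathit{none}$, the entry is *inherited* and equals $C_{e-1}[x]$. Otherwise it is *fresh* and equals $\mathit{fresh}_e[k]$, where $k$ is the writer's ticket.

**Lemma B.5 (Service).** *After its two calls of `serve`, a client finds a cell in its request. That cell was returned by a call `find(f,x)` whose thread read this request during epoch $f$.*

*Proof.* If either call finishes, its CAS leaves the cell field filled. Otherwise both were abandoned. The epoch of the second call then began after the request was posted, and has now ended. By Lemma A.3, its stage 0 completed `serve` for this request. The sequence number ensures that only a thread that read this request can fill it. ∎

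**Lemma B.6 (Pinning).** *An effect step on $x$ in epoch $e$ is executed on the home of $x$, and this home is $C_e[x]$ or $C_{e-1}[x]$.*

*Proof.* Let $c$ be the cell used. By Lemmas B.4 and B.5, $c=C_f[x]$ for some epoch $f\le e$ during which the request was present. If $f=e$, the entry is already active, and we are done.

Otherwise, the request was present throughout every epoch $g$ with $f<g<e$. Stage 0 of $g$ completed `find(g,x)`, because `serve` calls `find` even for a request that already has a cell. By induction on $g$, the entry $C_g[x]$ exists and is inherited. Hence $C_{e-1}[x]=c$. If $C_e[x]$ exists, it is inherited as well. In both cases the home is $c$. ∎

**Lemma B.7 (Separation).**

1. *No cell of $\mathit{fresh}_e$ occurs in $C_{e-1}$ or $C_{e-2}$.*
2. *No cell belongs to two different keys in $C_{e-2}$, $C_{e-1}$ and $C_e$.*
3. *If line 7 of `find(f,·)` is executed in an epoch $g>f$, its cell occurs in none of $\mathit{fresh}_g$, $C_{g-2}$, $C_{g-1}$ and $C_g$.*

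*Proof.* Every entry is inherited or fresh, so

$$\mathrm{cells}(C_e)\subseteq\mathrm{cells}(C_{e-1})\cup\mathit{fresh}_e. \tag{3}$$

Step M3 chooses $\mathit{fresh}_{e+1}$ outside the right side of (3). This proves the first claim.

The second follows by induction on $e$. An inherited entry keeps its key. Fresh entries have distinct tickets and, by the first claim, avoid the two preceding caches.

For the third claim, let $c\in\mathit{fresh}_f$ be the cell. It does not occur in $C_{f-1}$. It does not occur in $C_f$ either, because only this call could propose it, and the call is abandoned after line 7.

The thread's hazard word holds $c$ from before the end of epoch $f$ until the write. Step M3 excludes $c$ in epoch $f$ as a member of $\mathit{fresh}_f$, and in epochs $f+1,\dots,g-1$ as a hazard. So $c$ is in none of $\mathit{fresh}_{f+1},\dots,\mathit{fresh}_g$. By (3), it is in none of $C_{f+1},\dots,C_g$. ∎

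*Proof of Theorem B.3.* The statement about effect steps follows from Lemmas B.6 and B.7(2). We prove the invariant by induction over the events that can change a home, its content or an abstract value. Entries that become active at the end of an epoch are treated just before the epoch changes. Initially all homes are in the empty store.

*An effect step.* It changes the home of its key and the abstract value in the same way, and touches no other home.

*A write in line 7.* If it is late, its cell is not a home by Lemma B.7(3). Otherwise its cell belongs to $\mathit{fresh}_e$ and has not yet been proposed, so it is not a home by Lemma B.7(1).

*An entry $C_e[x]=c$ becomes active.* If it is inherited, the home does not change. If it is fresh, then $C_{e-1}[x]=\mathit{none}$. By Lemma B.6, no effect step on $x$ has yet occurred in epoch $e$. The writer executed lines 5 and 7 earlier in this epoch. By Lemmas A.4 and B.4, it read the home of $x$, so it wrote $A[x]$ to $c$.

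Nothing has changed $c$ since. Effect steps touch only homes, other calls of epoch $e$ initialize different cells, and late writes avoid $\mathit{fresh}_e$.

*Epoch $e$ ends.* If $x$ is in $C_e$ or $C_{e-1}$, its home stays the same. If $x$ is only in $C_{e-2}$, its home moves to $D_{e+1}[x]$. By Lemma B.6, $A[x]$ was constant during epoch $e$. Step M2 read the home during this epoch and stored that value. If $x$ is in none of the three caches, it is not in the batch, so $D_{e+1}[x]=D_e[x]$.

Copying leaves does not change any stored value. Neither does discarding the old instance, because all its leaves have been examined by then. ∎

An implementation is *strongly linearizable* [14] if its executions can be linearized so that extending an execution only extends its linearization.

**Theorem B.8 (Strong Linearizability).** *The dictionary is strongly linearizable.*

*Proof.* Linearize each operation at its effect step, which lies between its invocation and its response. By Theorem B.3, it returns what $\varphi$ returns on $A[x]$. Extending an execution only appends effect steps. ∎

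**Theorem B.9 (Wait-Freedom).** *The dictionary is wait-free.*

*Proof.* By Lemma B.5, a client has its cell after two calls of `serve`. By Corollary A.11, it returns within $O(t)$ of its own steps, whatever the other processes do. ∎

Theorem 1 follows from Corollaries A.11 and A.12 and Theorems B.8 and B.9.
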